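# LÉVY BANDITS WITH EXPONENTIAL LIFETIMES: A SHORT PROOF OF THE INDEX THEOREM

Claude

*Autonomous unpublished manuscript*

Kaspi and Mandelbaum solved the discounted multi-armed bandit whose arms are independent Lévy processes with continuous, nondecreasing and integrable rewards. Index strategies, which pull an arm of largest index and give it undivided attention during its excursions, exist and are optimal, and the value is an integral of the lower envelopes of the indices. We give a short proof of this theorem. Each arm receives an independent exponential lifetime, so that a strategy merely selects the arm that dies first. No strategy can earn more, on average, than the largest of the arms' lifetime minima of the index, and an index strategy earns exactly this. The proof uses no excursion theory, optimal stopping or multiparameter martingales. An example shows that undivided attention cannot be dropped from the definition.

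*Key words and phrases.* Lévy processes, multi-armed bandits, Gittins index, exponential killing, Wiener–Hopf factorization.

**1. Introduction.** In a multi-armed bandit, a controller divides time among independent random processes, each of which moves and pays only while it is being pulled. Index theorems say that the arms can be rated one at a time, and that it is best to pull an arm with the top rating. In continuous time the lead may change infinitely often in a bounded interval, and even the existence of such a strategy requires proof.

This paper concerns the index theorem of Kaspi and Mandelbaum ([8], Theorem 3.1), for Lévy arms with continuous nondecreasing rewards. The model is set up in Section 2 and the theorem is stated in Section 3. Section 4 proves an inequality for a single arm. Section 5 constructs an index strategy by sorting, and records two path properties of all index strategies. Optimality follows in Section 6. Section 7, which is not needed for the proof, examines the definition of an index strategy. The definition in [8] has to be read as its authors explain and use it, because its formal wording admits a suboptimal strategy.

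The idea is as follows. Let arm $k$ die after being pulled for an exponential time $\eta_k$, whose rate is the discount rate $\beta$. Let $Z^k$ be the lowest value of its index during its life, and let $K$ be the first arm to die under a strategy $T$. Then the expected reward $P_xR(T)$ satisfies

$$\beta\,P_xR(T)=P_x\,r^K\big(X^K(\eta_K)\big)\le P_xZ^K\le P_x\max_kZ^k. \tag{1.1}$$

The last term does not involve $T$, and an index strategy turns both inequalities into equalities.

The proof in [8] rests on exit systems, a comparison result of El Karoui and Karatzas [6], the solution of bandits with decreasing rewards, and an induction on the number of arms based on Walsh's parametrization of optional increasing paths. More general arms are treated in [6, 7, 9] and by Bank and Küchler [3], whose proof is the shortest known to us. It starts from a representation property of index processes which comes from optimal stopping (see also [1]), and it too proceeds by comparison with a bandit whose rewards decrease. In the present proof the representation is read directly from the definition of the index. The comparison requires just one stopping time per arm, and the decreasing bandit is replaced by the remark that $Z^K\le\max_kZ^k$.

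Several ingredients are borrowed. Charging an arm the running minimum of its index is Weber's idea [15], and the last term of (1.1) is a form of Whittle's product formula [16]. The interpretation of discounting as halting is classical; see [5]. The pattern of (1.1) is that of Kleinberg, Waggoner and Weyl [10] for Pandora's box, and its version for Markov chains is surveyed in [13]. The link between index representations and Wiener–Hopf factors appears in [2, 8, 14]. The strategy of Section 5.1 is the priority rule of [8], which goes back to [11]; see also [7]. The two path properties of Section 5.2, and the role of quasi-left regularity, are found in [3]. Our contribution is to carry out the lifetime argument directly in continuous time, together with a construction that handles all the arms at once.

**2. Problem formulation.** There are $d$ arms. Arm $k$ has a filtration $\mathscr F^k$ satisfying the usual conditions, and a real-valued state $X^k$ which is a Lévy process relative to $\mathscr F^k$. Thus $X^k$ is adapted, its paths are right-continuous with left limits, and its increments after time $s$ are stationary and independent of $\mathscr F^k_s$. Under $P_x$, $x\in\mathbb R^d$, the $d$ filtrations are independent and $X^k(0)=x^k$. We write $P_xf$ for expectation, $P_x[f;A]$ for expectation over an event $A$, and $P^k_y$ for the law of arm $k$ started at $y$.

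The reward function $r^k$ is continuous and nondecreasing, and for a given $\beta>0$,

$$P^k_y\int_0^\infty e^{-\beta s}\,|r^k(X^k(s))|\,ds<\infty,\qquad y\in\mathbb R. \tag{2.1}$$

Fix $x$, and include the $P_x$-null sets in all $\sigma$-fields. For $s\in[0,\infty)^d$, put $\mathscr F_s=\mathscr F^1_{s_1}\vee\dots\vee\mathscr F^d_{s_d}$, and let $\mathscr F_\infty=\bigvee_k\mathscr F^k_\infty$. The family $\{\mathscr F_s\}$ is right-continuous. Indeed, for bounded $\mathscr F^k_\infty$-measurable $Y_k$, independence gives $P_x[\prod_kY_k\mid\mathscr F_s]=\prod_kP_x[Y_k\mid\mathscr F^k_{s_k}]$, which is right-continuous in $L^1$.

A *strategy* is a process $T=(T_1,\dots,T_d)$ such that:

1. $T$ is nondecreasing and $T(0)=0$;
2. $T_1(t)+\dots+T_d(t)=t$ for all $t$;
3. $\{T(t)\le s\}\in\mathscr F_s$ for all $t$ and $s$.

Inequalities between vectors, strict or not, are meant in every coordinate. The reward of $T$ and the value of the bandit are

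$$R(T)=\sum_{k=1}^d\int_0^\infty e^{-\beta t}\,r^k\big(X^k(T_k(t))\big)\,dT_k(t),\qquad v(x)=\sup_TP_xR(T).$$

Properties 1 and 2 make $T$ continuous. Call arm $k$ *active* at $t$ if $T_k(u)>T_k(t)$ for all $u>t$. At each time at least one arm is active. Set

$$\zeta_k(s)=\inf\{t:T_k(t)>s\},$$

with $\inf\emptyset=\infty$. When $\zeta_k(s)$ is finite, arm $k$ is active at that time and $T_k(\zeta_k(s))=s$.

**3. Solution.** Let $\underline X^k(s)=\inf_{u\le s}X^k(u)$, and let $M^k$ be the closure of $\{s:X^k(s)=\underline X^k(s)\}$. The components of the complement of $M^k$ are the *excursion intervals* of arm $k$. Define $\psi^k$ by $P^k_0e^{i\theta X^k(s)}=e^{-s\psi^k(\theta)}$. Up to an irrelevant constant factor, the descending ladder exponent is

$$\varphi^k(\beta,\gamma)=\exp\left[\int_0^\infty\frac{ds}{s}\int_{(-\infty,0]}\big(e^{-s}-e^{-\beta s+\gamma y}\big)\,P^k_0\{X^k(s)\in dy\}\right].$$

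As in [8], the *index function* is

$$\Gamma^k(z)=\int_{[0,\infty)}r^k(z+y)\,\mu^k(dy), \tag{3.1}$$

where $\mu^k$ is the probability measure on $[0,\infty)$ with

$$\int e^{i\theta y}\mu^k(dy)=\frac{\varphi^k(\beta,i\theta)}{\varphi^k(\beta,0)}\cdot\frac{\beta}{\beta+\psi^k(\theta)}. \tag{3.2}$$

We abbreviate

$$G^k(s)=\Gamma^k(X^k(s)),\qquad g^k(s)=\Gamma^k(\underline X^k(s)).$$

A strategy $T$ is an *index strategy* if, almost surely, whenever an arm $k$ is active at a time $t$,

$$G^j(T_j(t))\le G^k(T_k(t))\quad\text{for all }j\ne k, \tag{I1}$$

$$T_j(t)\in M^j\quad\text{for all }j\ne k. \tag{I2}$$

Condition (I1) says that $T$ follows the leader. Condition (I2) says that an arm inside an excursion interval receives all the time. This is the ban on switching within excursions, in the form in which it is used in Section 8 of [8]. The weaker formal wording in Section 3 of [8] is discussed in Section 7 below.

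THEOREM 3.1 (Kaspi and Mandelbaum). *Under the assumptions of Section 2, for every $x\in\mathbb R^d$, there exist strategies satisfying* (I1) *and* (I2). *Every such strategy $T^*$ is optimal, and*

$$v(x)=P_x\int_0^\infty e^{-\beta t}\max_k\Gamma^k\big(\underline X^k(T^*_k(t))\big)\,dt. \tag{3.3}$$

Existence is Proposition 5.1. The other assertions follow from Propositions 5.3 and 6.1.

We use three textbook facts about a single Lévy process $X$. The first is the strong Markov property. The second is quasi-left-continuity: if stopping times $\tau_n$ increase to $\tau$, then $X(\tau_n)\to X(\tau)$ a.s. on $\{\tau<\infty\}$. For both, see [4], Chapter I. The third is the Wiener–Hopf formula ([12], Section 45): if $X(0)=0$ and $\eta$ is an independent exponential variable of rate $\beta$, then

$$P\,e^{i\theta\underline X(\eta)}=\exp\left[\int_0^\infty\frac{e^{-\beta s}}{s}\,ds\int_{(-\infty,0)}(e^{i\theta y}-1)\,P\{X(s)\in dy\}\right]. \tag{3.4}$$

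The right side equals $\varphi(\beta,0)/\varphi(\beta,i\theta)$. The same formula for $-X$ identifies (3.2) as the characteristic function of $\sup_{u\le\eta}X(u)$, so (3.2) does define a probability measure on $[0,\infty)$.

**4. Index representation.** Enlarge the probability space by *lifetimes* $\eta_1,\dots,\eta_d$. They are exponential with rate $\beta$, and independent of each other and of $\mathscr F_\infty$. In particular, strategies do not observe them. Put

$$Z^k=g^k(\eta_k).$$

Let $\mathscr H^k$ be the usual augmentation of the filtration

$$\mathscr F^k_s\vee\bigvee_{j\ne k}\big(\mathscr F^j_\infty\vee\sigma(\eta_j)\big),\qquad s\ge0,$$

which reveals everything about the other arms at time $0$. By independence and right-continuity of paths, $X^k$ is a Lévy process relative to $\mathscr H^k$. Moreover, $\eta_k$ is independent of $\mathscr H^k_\infty$.

4.1. *A single arm.* In this subsection we drop the label $k$.

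LEMMA 4.1. *The function $\Gamma$ is finite, nondecreasing and continuous. For every starting point $y$,*

$$P_yZ=P_y\,r(X(\eta)),\qquad P_y|Z|\le P_y|r(X(\eta))|<\infty. \tag{4.1}$$

PROOF. Under $P_0$, let $I=\underline X(\eta)$, and let $Y$ be independent of $I$ with law $\mu$. The characteristic function of $X(\eta)$ is $\beta/(\beta+\psi)$. By (3.4), therefore, definition (3.2) says that $X(\eta)$ has the law of $I+Y$. Hence $r(y+I+Y)$ is integrable by (2.1), and integrating out $Y$ gives (4.1).

Clearly $\Gamma$ is nondecreasing and $\Gamma\ge r$. If $\Gamma(z)=\infty$ for some $z$, then $\Gamma(y+I)=\infty$ with positive probability for large $y$, contrary to (4.1). Continuity now follows by dominated convergence. □

Consequently $G$ and $g$ are right-continuous, and $g(s)=\inf_{u\le s}G(u)$.

LEMMA 4.2. *For every $\mathscr H$-stopping time $\tau\le\infty$,*

$$P_x[r(X(\eta));\,\eta<\tau]\le P_x[Z;\,\eta<\tau].$$

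*Equality holds if and only if $G(\tau)=g(\tau)$ a.s. on $\{\tau<\infty\}$.*

PROOF. On $\{\eta>\tau\}$, let $Z'=\inf_{\tau\le u\le\eta}G(u)$, so that $Z=g(\tau)\wedge Z'$. Given $\mathscr H_\tau$ and $\eta>\tau$, the pair $(X(\tau+\cdot),\eta-\tau)$ is a fresh arm, started at $X(\tau)$, with a fresh lifetime. So (4.1) gives

$$P_x[r(X(\eta));\,\eta>\tau]=P_x[Z';\,\eta>\tau],$$

both sides being absolutely convergent. Subtract this from $P_x\,r(X(\eta))=P_xZ$. Since $P_x\{\eta=\tau\}=0$, we obtain

$$P_x[Z-r(X(\eta));\,\eta<\tau]=P_x[(Z'-g(\tau))^+;\,\eta>\tau]\ge0.$$

Where $G(\tau)=g(\tau)$, we have $Z'\le g(\tau)$. Where $G(\tau)>g(\tau)$, right-continuity gives $Z'>g(\tau)$ for all sufficiently small $\eta-\tau>0$, an event of positive probability given $\mathscr H_\infty$. This settles the case of equality. □

4.2. *One arm among the others.* A strategy supplies stopping times in the following way.

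LEMMA 4.3. *Let $T$ be a strategy, let $j\ne k$, and let $c\in[0,\infty]$ be $\mathscr H^k_0$-measurable. Then*

$$\tau_{kj}(c)=\inf\{T_k(t):T_j(t)>c\}$$

*is an $\mathscr H^k$-stopping time. It equals $T_k(\zeta_j(c))$ if $\zeta_j(c)<\infty$, and is infinite otherwise.*

PROOF. By continuity of $T$, the event $\{\tau_{kj}(c)<s\}$ is the union, over rationals $t,a,b\ge0$ with $a<s$, of the events

$$\{b>c\}\cap\big(\{T_k(t)\le a\}\setminus\{T_k(t)\le a,\ T_j(t)\le b\}\big).$$

These belong to $\mathscr H^k_s$ by property 3, applied with the unmentioned coordinates bounded by $t$. The last assertion holds because $T$ is continuous and nondecreasing. □

**5. Index strategies.**

5.1. *Construction by sorting.* We list the instants of all the arms in decreasing order of $g$, and play them in that order.

PROPOSITION 5.1. *An index strategy exists.*

PROOF. Order the pairs $(k,s)$, $1\le k\le d$, $s\ge0$, by writing $(j,u)\prec(k,s)$ when $(-g^j(u),j,u)$ precedes $(-g^k(s),k,s)$ lexicographically. This is a total order, and within one arm it is the order of time. For a pair $p$, define $S(p)\in[0,\infty]^d$ by

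$$S_j(p)=\operatorname{Leb}\{u:(j,u)\prec p\},\qquad |S(p)|=\sum_jS_j(p).$$

Then $S_k(k,s)=s$, and $p\prec p'$ implies $S(p)\le S(p')$. Thus the vectors $S(p)$ form a chain. From now on $p$ ranges over the pairs $(k,q)$ with $q$ rational. Define, coordinatewise,

$$T(t)=\inf\{S(p):|S(p)|>t\}. \tag{5.1}$$

*$T$ is a strategy.* It is nondecreasing, and $|T(t)|\ge t$ because the infimum is taken along a chain. Suppose that $|T(t)|>t$. For those $k$ with $T_k(t)>0$, choose rationals $0\le q_k<T_k(t)$ whose sum exceeds $t$. The last of the pairs $(k,q_k)$ satisfies $|S(k,q_k)|>t$. Hence $T_k(t)\le q_k$ for that $k$, a contradiction. This proves properties 1 and 2.

Again by the chain property,

$$\{T(t)<s\}=\bigcup_p\{S(p)<s,\ |S(p)|>t\}.$$

The event indexed by $p=(k,q)$ is empty unless $q<s_k$. In that case it is determined by the variables $S_j(p)\wedge s_j=\operatorname{Leb}\{u\le s_j:(j,u)\prec p\}$, which are $\mathscr F_s$-measurable. Property 3 follows from the right-continuity of $\{\mathscr F_s\}$.

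*The other arms at the points $S(p)$.* Fix $p=(k,q)$ and $j\ne k$, and put $m=g^k(q)$. We claim that, almost surely, if $u=S_j(p)$ is finite then

$$X^j(u)=\underline X^j(u)\quad\text{and}\quad G^j(u)\le m. \tag{5.2}$$

Let $b(m)=\inf\{u:G^j(u)<m\}=\operatorname{Leb}\{u:g^j(u)\ge m\}$. This is the entrance time of $X^j$ into the set $\{\Gamma^j<m\}$, which has the form $(-\infty,z)$ with $z\in[-\infty,\infty]$. So (5.2) holds at $u=b(m)$, when finite, by right-continuity. If $j<k$, then $S_j(p)=b(m)$, and the claim follows.

If $j>k$, then $u=S_j(p)=\operatorname{Leb}\{g^j>m\}$ is the increasing limit of the $\mathscr H^j$-stopping times $b_n=b(m+1/n)$. Quasi-left-continuity gives $X^j(u)=\lim X^j(b_n)=\lim\underline X^j(b_n)$ a.s. on $\{u<\infty\}$. Since $G^j(b_n)\le m+1/n$, both parts of (5.2) follow. We discard the countably many exceptional null sets.

*$T$ is an index strategy.* Let arm $k$ be active at $t$. Given $t'>t$, choose a rational $q$ with $T_k(t)<q<T_k(t')$. By (5.1) and the chain property, the first inequality gives $S(k,q)\ge T(t)$, and the second gives $|S(k,q)|\le t'$. Hence $S(k,q)$ tends to $T(t)$ from above as $t'\downarrow t$. Passing to the limit in (5.2), we find that for $j\ne k$,

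$$X^j(T_j(t))=\underline X^j(T_j(t)),\qquad G^j(T_j(t))\le g^k(T_k(t))\le G^k(T_k(t)).$$

These give (I2) and (I1). □

5.2. *Sample-path properties.* Since $M^j$ is defined as a closure, it contains any time at which $X^j$ jumps up from its infimum after touching it just before. The next lemma serves only to show that an index strategy does not leave an arm at such a time.

LEMMA 5.2. *For any strategy $T$ and $j\ne k$, the processes $X^j\circ T_j$ and $X^k\circ T_k$ almost surely have no common jump time.*

PROOF. Enumerate the jump times of $X^j$ by countably many $\mathscr F^j_\infty$-measurable variables $c\in(0,\infty]$. Each jump of $X^j\circ T_j$ occurs at $\theta=\inf\{t:T_j(t)\ge c\}$ for one of them. Fix $c$, and let $c_n=(1-2^{-n})c$, $n\ge1$. On $\{\theta<\infty\}$, the times $\zeta_j(c_n)$ are smaller than $\theta$ and increase to it, so the stopping times $\tau_{kj}(c_n)$ increase to $T_k(\theta)$. By quasi-left-continuity, the left limit of $X^k\circ T_k$ at $\theta$ a.s. equals its value there. □

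PROPOSITION 5.3. *Let $T$ be an index strategy. Almost surely, whenever arm $k$ is active at $t$ and $j\ne k$,*

$$g^j(T_j(t))\le g^k(T_k(t)), \tag{5.3}$$

$$G^j(T_j(t))=g^j(T_j(t)). \tag{5.4}$$

*Property* (5.3) *requires only* (I1).

PROOF. For $u\le T_k(t)$, arm $k$ is active at the time $\zeta_k(u)\le t$. By (I1),

$$G^k(u)\ge G^j(T_j(\zeta_k(u)))\ge g^j(T_j(t)). \tag{5.5}$$

Taking the infimum over $u$ gives (5.3).

Suppose that (5.4) fails, so that $G^j(s)>g^j(s)$ at $s=T_j(t)$. Then $s>0$, $g^j(s-)=g^j(s)$, and $X^j>\underline X^j$ on some interval $[s,s+\varepsilon)$. Since $s\in M^j$ by (I2), there are $s_n<s$, increasing to $s$, with $G^j(s_n)=g^j(s_n)$. The times $t_n=\zeta_j(s_n)$ increase to the first time $\theta\le t$ at which $T_j=s$. Applying (I1) at $t_n$, we get

$$\limsup_nG^i(T_i(t_n))\le\lim_ng^j(s_n)=g^j(s)\qquad\text{for every arm }i.$$

Some arm $i\ne j$ is active at $\theta$. Indeed, if $\theta=t$ we may take $i=k$, and if $\theta<t$ then arm $j$ is not active at $\theta$. For this arm, (I1) gives

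$$G^i(T_i(\theta))\ge G^j(T_j(\theta))>g^j(s).$$

The index functions are continuous, so $X^i\circ T_i$ and $X^j\circ T_j$ both jump at $\theta$. By Lemma 5.2, this happens only on a null set. □

**6. Proof of optimality.** In view of Propositions 5.1 and 5.3, the following result completes the proof of Theorem 3.1.

PROPOSITION 6.1. *Every strategy $T$ satisfies $\beta P_xR(T)\le P_x\max_kZ^k$. If $T$ has properties* (5.3) *and* (5.4), *then*

$$P_xR(T)=\frac1\beta\,P_x\max_kZ^k=P_x\int_0^\infty e^{-\beta t}\max_kg^k(T_k(t))\,dt. \tag{6.1}$$

PROOF. Under $T$, arm $k$ dies at time $\rho_k=\zeta_k(\eta_k)$. Given $\mathscr F_\infty$, these times are independent, and

$$P_x\{\rho_k\ge t\mid\mathscr F_\infty\}=e^{-\beta T_k(t)}.$$

These survival functions are continuous, and their product is $e^{-\beta t}$. Hence $\rho=\min_k\rho_k$ is a.s. finite and attained by a single arm $K$, and

$$P_x\{\rho\in dt,\ K=k\mid\mathscr F_\infty\}=\beta e^{-\beta t}\,dT_k(t). \tag{6.2}$$

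Since $T_K(\rho)=\eta_K$, it follows that

$$\beta P_xR(T)=\sum_kP_x\big[r^k(X^k(\eta_k));\,K=k\big], \tag{6.3}$$

with absolute convergence by (4.1).

Let $\rho_{-k}=\min_{j\ne k}\rho_j$ and $\tau_k=\min_{j\ne k}\tau_{kj}(\eta_j)$. By Lemma 4.3, $\tau_k$ is an $\mathscr H^k$-stopping time. It equals $T_k(\rho_{-k})$ if $\rho_{-k}<\infty$, and is infinite otherwise. Thus

$$\{\eta_k<\tau_k\}\subset\{K=k\}\subset\{\eta_k\le\tau_k\}.$$

The three events agree a.s., because $\eta_k$ is independent of $\tau_k$. Applying Lemma 4.2 to each term of (6.3) yields

$$\beta P_xR(T)\le\sum_kP_x[Z^k;\,K=k]=P_xZ^K\le P_x\max_kZ^k. \tag{6.4}$$

Now assume (5.3) and (5.4). If $\tau_k<\infty$, an arm other than $k$ is active at $\rho_{-k}$, so $G^k(\tau_k)=g^k(\tau_k)$ by (5.4). By Lemma 4.2, the first inequality in (6.4) is an equality.

Next, arm $K$ is active at $\rho$, and $T_j(\rho)\le\eta_j$ for all $j$. So (5.3) gives

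$$Z^K=g^K(T_K(\rho))=\max_jg^j(T_j(\rho))\ge\max_jZ^j,$$

and the second inequality in (6.4) is an equality as well. In particular, $\max_jZ^j=\max_jg^j(T_j(\rho))$. By (6.2), $\rho$ is exponential with rate $\beta$ and independent of $\mathscr F_\infty$. Taking expectations gives the last equality in (6.1). □

**7. Sharing time within excursions.** The formal wording in Section 3 of [8] asks for (I1), and for $T_k(t)\in M^k$ at those times $t$ at which $T_k$ increases from the left but not to the right. This prevents an arm from being stopped inside an excursion interval. It does not prevent the arm from being slowed down there, and that is enough to destroy optimality.

EXAMPLE. Let $d=2$, $X^1(s)=X^2(s)=s$ and $r^1(y)=r^2(y)=y$. Under $T(t)=(t/2,t/2)$, both arms are always active and their indices are always equal, so the formal wording is satisfied. Yet $R(T)=1/(2\beta^2)$, whereas pulling one arm forever earns $1/\beta^2$.

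Condition (I2) excludes this strategy. For completeness, we determine exactly which strategies satisfying (I1) are optimal. This covers all the strategies that the weaker wording admits.

PROPOSITION 7.1. *Under the assumptions of Section 2, let $T$ be a strategy satisfying* (I1).

(a) *$T$ is optimal if and only if it has property* (5.4). *In that case* (3.3) *holds with $T^*=T$.*

(b) *If $P_x\{Z^j=Z^k\}=0$ for all $j\ne k$, then $T$ has property* (5.4).

PROOF. (a) Since (I1) implies (5.3), sufficiency and (3.3) follow from Proposition 6.1. Conversely, let $T$ be optimal. As $\beta v(x)=P_x\max_kZ^k$, equality holds in (6.4). By Lemma 4.2, $G^j\circ T_j$ and $g^j\circ T_j$ a.s. agree at the time $\rho_{-j}$, when it is finite. If an arm $k\ne j$ is active at $t$, the conditional law of $\rho_{-j}$ given $\mathscr F_\infty$ charges every interval $(t,t+\varepsilon)$. Right-continuity then gives (5.4).

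(b) Suppose that arm $k$ is active at $t$, and that $G^j(s)>g^j(s)=m$ at $s=T_j(t)$, for some $j\ne k$. Then $m=\inf_{u<s}G^j(u)$. For $u<s$ we have $\zeta_j(u)\le t$, so (5.5) holds with $j$ and $k$ interchanged. This gives $m\ge g^k(T_k(t))$, and (5.3) forces equality. Also $G^k(T_k(t))>m$, by (I1). By right-continuity, each of $g^j$ and $g^k$ equals $m$ on an interval of positive length. On such paths $P_x\{Z^j=Z^k\mid\mathscr F_\infty\}>0$, so they form a null set. □

For example, when the arms are nondegenerate Brownian motions with strictly increasing rewards satisfying (2.1), the $Z^k$ are independent and have no atoms. Following the leader is then sufficient by itself.
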